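\documentclass[onecolumn,aps,prl]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hs}[1]{\| #1\|_{\rm HS}}

\begin{document}

\title{On the best single-trajectory estimators of the generalized diffusion
coefficient for fractional Brownian motion with errors of bounded mean square}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how precisely the generalized diffusion coefficient $K$ can be
estimated from one trajectory, given only a lower bound on $K$ and an upper
bound on the second moments of the measurement errors. The errors may be biased
and may depend on the whole trajectory. Precision is measured by the worst-case
relative mean square error, with a cutoff on large deviations. For any centered
Gaussian process whose covariance is known up to the factor $K$, we give a
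variational formula for a number $N$ such that the optimum over all estimators
is asymptotic to $2/N$ as $N\to\infty$. A penalized weighted least-squares
functional attains it. For $n$ equally spaced positions of a fractional Brownian
motion of known Hurst index $H$, with errors of fixed size, the optimum decays
as $n^{-2H/(2H+1)}$. We find its exact prefactor, and also the exact asymptotic
optima for $K$ and $H$ when both are unknown. For known $H$ and relative errors
of size $\eta$, the single-time estimator of Boyer, Dean, Mej\'{\i}a-Monasterio
and Oshanin is asymptotically optimal among all estimators when
$(\ln n)^{-1/2}\ll\eta\ll1$.
\end{abstract}

\maketitle

Tracking a particle in a cell or a membrane yields one imperfect record of a
random motion, from which its transport properties have to be read
\cite{saxton}. The motion is often well described by a fractional Brownian
motion (fBm) \cite{mandelbrot}, with mean square displacement (MSD)
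$\E\{B_t^2\}=Kt^{2H}$. The coefficient $K$ can respond strongly to a change of
the medium that leaves the Hurst index $H$ almost unaffected \cite{weber,jeon}.
One therefore needs to know how small a change of $K$ a single trajectory can
reveal.

For $n$ exact positions and $H<3/4$, the time averaged MSD has a relative
variance of order $1/n$ \cite{deng}. Boyer, Dean, Mej\'{\i}a-Monasterio and
Oshanin \cite{boyer} showed that the average of the single-time quantity $B_t^2$
with weight $t^{-1-2H}$ also converges, but with a relative variance
$C(H)/\ln n$, where
\begin{equation}\label{CH}
C(H)=\int_0^1\frac{dx}{x^{1+2H}}\left(1+x^{2H}-(1-x)^{2H}\right)^2 .
\end{equation}
They suggested that the faster estimators could suffer more from measurement
errors or from an admixture of other processes, and they left open a
quantitative comparison in such situations.

Much is known when the errors follow a prescribed model. Precision limits have
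been found for independent noise and camera blur
\cite{berglund,michalet,gloter,sabel} and for specified mixtures of fractional
processes \cite{chigansky,chong}. Errors restricted only in size are studied in
statistics as Wasserstein contamination. There Liu and Loh \cite{liu} obtained
rates for covariance estimation from independent samples, and Chao and Dobriban
\cite{chao} obtained exact risks for location and regression problems. For
independent samples from a scale family, the empirical second moment is known to
be the unbiased estimator least sensitive to infinitesimal errors \cite{garcia}.
These results do not give the best precision for the scale of a strongly
correlated process, where the time scales that carry most of the information
are also the easiest to corrupt.

In this paper we find that precision. Theorem 1 gives finite-sample upper and
lower bounds for any Gaussian covariance known up to a factor, and they match as
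the attainable error tends to zero. Theorems 2 and 3 evaluate them for fBm with
power-law error profiles and identify a regime where the estimator of
Ref.~\cite{boyer} is asymptotically optimal. Theorem 4 treats unknown $H$ for
errors of fixed size. The strategy of pairing an estimator with a least
favourable perturbation is classical \cite{huber,donoho}, and errors that
reinforce the estimator's own fluctuation appear in Ref.~\cite{chao}. Our main
device is an error that erases information: it resets the amplitude of the fast
modes to the value suggested by the slow ones.

Let $X\in\mathbb R^n$ be a centered Gaussian vector with covariance $K\Sigma$,
where $\Sigma$ is known and positive definite. For fBm, $X_i=B_{t_i}$ and
\begin{equation}
\Sigma_{ij}=\tfrac12\left(t_i^{2H}+t_j^{2H}-|t_i-t_j|^{2H}\right),\qquad 0<H<1 .
\end{equation}
We observe $Z=X+e$. Our main example of a constraint on the errors is
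\begin{equation}\label{profile}
\E\{e_i^2\}\le\sigma_i^2,\qquad i=1,\dots,n,
\end{equation}
with given $\sigma_i>0$. More generally, let $\mathcal C$ be a compact convex
set of positive semidefinite matrices containing a positive definite one. We
call $e$ admissible if $\E\{ee^{\top}\}\preceq C$ for some $C\in\mathcal C$.
The joint law of $(X,e)$ is otherwise arbitrary and may depend on $K$. This
covers blur, rounding to pixels, superposed motions, and any process that can
be coupled to fBm within the stated accuracy.

A lower bound on $K$ is needed to compare signal and error, and we choose the
unit of length so that it reads $K\ge1$. For an estimator $\hat K(Z)$, possibly
randomized, put $u=\hat K/K$ and
\begin{equation}\label{risk}
R_\delta(\hat K)=\sup_{K\ge1}\ \sup_{e\ {\rm admissible}}
\E\min\{(u-1)^2,\delta^2\},\qquad R_\delta=\inf_{\hat K}R_\delta(\hat K).
\end{equation}
The cutoff $\delta$, usual in efficiency theory \cite{vaart}, limits the weight
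of very rare events. For a sequence $x=x_n\to0$ we write $R\simeq x$ if, with
$\delta=A\sqrt x$, both the upper and the lower limit of $R_\delta/x$ as
$n\to\infty$ tend to $1$ as $A\to\infty$. We use the same notation for
$R(\hat K)$.

For a nonzero weight matrix $\Omega\succeq0$ define
\begin{equation}\label{tau}
\tau(\Omega)=\tr\varphi\big(\Omega^{1/2}\Sigma\,\Omega^{1/2}\big),\qquad
\varphi(x)=\frac{x}{1+x},\qquad S(\Omega)=\max_{C\in\mathcal C}\tr\Omega C ,
\end{equation}
and consider the least-squares estimator
\begin{equation}\label{estim}
\hat K_\Omega=\frac1{\tau(\Omega)}\min_{y\in\mathbb R^n}
\left[(Z-y)^{\top}\Omega(Z-y)+y^{\top}\Sigma^{-1}y\right].
\end{equation}
For diagonal weights $\omega_i$ scaled down to zero, it tends to the single-time
estimator $\sum\omega_iZ_i^2/\sum\omega_i\Sigma_{ii}$. As the weights tend to
infinity, it becomes the maximum likelihood estimator for exact data.

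\medskip\noindent{\bf Theorem 1.} {\it Let
\begin{equation}\label{N}
N=\max_{\Omega\succeq0}\frac{\tau(\Omega)}{1+2S(\Omega)} .
\end{equation}
The maximum is attained at some $\Omega_*$, and for every $0<\delta\le1$,
\begin{equation}\label{main}
\frac{2\,(1+\delta)^{-5}}{N+4+8\pi^2/\delta^2}\le R_\delta\le
R_\delta(\hat K_{\Omega_*})\le\frac2N\left(1+2\delta^{1/3}\right)^2 .
\end{equation}
In particular $R\simeq2/N$ whenever $N\to\infty$. Under the constraint
(\ref{profile}) one may restrict Eq.~(\ref{N}) to diagonal weights, for which
$S=\sum\omega_i\sigma_i^2$.}\medskip

We begin with the upper bound, for an arbitrary $\Omega\ne0$. Let
$M=\Omega^{1/2}\Sigma\,\Omega^{1/2}$ have eigenvalues $m_k$, and set
$q_k=\varphi(m_k)$ and $\nu=\sum q_k(1-q_k)$, so that $\tau=\sum q_k^2+\nu$.
With $x=\Omega^{1/2}X/\sqrt K$ and $z=\Omega^{1/2}e/\sqrt K$, the minimization
in Eq.~(\ref{estim}) gives $u=(x+z)^{\top}(I+M)^{-1}(x+z)/\tau$. Hence
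\begin{equation}\label{split}
|u-1|\le|u_0-1|+\frac{2\sqrt{VW}+W}{\tau},\qquad
u_0=\frac1\tau\sum q_kg_k^2,\quad V=\sum q_k(1-q_k)g_k^2,\quad W=|z|^2 ,
\end{equation}
where the $g_k$ are independent standard normal variables and $\E W\le S$. By
the Minkowski and Cauchy--Schwarz inequalities, the $L^2$ norm of
$|u_0-1|+2\sqrt{\nu W}/\tau$ is at most
\[
\frac1\tau\Big(\sqrt{2\textstyle\sum q_k^2}+2\sqrt{\nu S}\Big)\le
\sqrt{\frac{2+4S}{\tau}}\equiv\Delta .
\]
Put $Y=|V-\nu|/\tau$ and $Y'=W/\tau$, so that $\E Y^2\le2/\tau\le\Delta^2$ and
$\E Y'\le\Delta^2/4$. The rest of the bound (\ref{split}) is at most
$2\sqrt{YY'}+Y'\le\delta^{1/3}Y+2\delta^{-1/3}Y'$. Since
$\min\{\delta,2\delta^{-1/3}Y'\}^2\le2\delta^{2/3}Y'$, we obtain
\begin{equation}\label{upper}
R_\delta(\hat K_\Omega)\le\Delta^2\left(1+2\delta^{1/3}\right)^2 .
\end{equation}

Next we describe the best weight. It exists because $\tau<n$ and
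$S(\Omega)\ge c\tr\Omega$ for some $c>0$. If $LL^{\top}=\Sigma$, then
$\tau=n-\tr(I+L^{\top}\Omega L)^{-1}$, which is increasing and concave in
$\Omega$. For the constraint (\ref{profile}), semidefinite programming duality
gives $S(\Omega)=\min\{\sum\omega_i\sigma_i^2:{\rm diag}(\omega)\succeq\Omega\}$,
so diagonal weights suffice.

By definition, $\sup_\Omega\min_C[\tau(\Omega)-2N\tr\Omega C]=N$. The bracket is
continuous, concave in $\Omega$, and linear in $C$ on a compact convex set, so
the minimum and the supremum can be exchanged \cite{sion}. Thus there is a
$C_*\in\mathcal C$ with $\tau(\Omega)-2N\tr\Omega C_*\le N$ for all
$\Omega\succeq0$, and equality holds at $\Omega_*$. From now on $q_k$ refers to
$\Omega_*$, and we choose $L$ so that $L^{\top}\Omega_*L$ is diagonal. The
gradient of $\tau$ at $\Omega_*$ is $G=L\,{\rm diag}[(1-q_k)^2]L^{\top}$.
Variations in positive semidefinite directions give $G\preceq2NC_*$, and
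rescaling $\Omega_*$ gives $2N\tr\Omega_*C_*=\tr\Omega_*G=\nu$. Therefore
\begin{equation}\label{kkt}
\sum q_k^2=N,\qquad L\,{\rm diag}[(1-q_k)^2]\,L^{\top}\preceq2NC_* .
\end{equation}

The lower bound uses two standard facts. The first is van Trees' inequality with
a squared cosine prior \cite{gill}: if a smooth Gaussian family has Fisher
information at most $\mathcal I$ on a parameter interval of length $\delta$,
then every estimator has worst-case mean square error at least
\begin{equation}\label{vt}
\left(\mathcal I+4\pi^2/\delta^2\right)^{-1}
\end{equation}
on that interval. The second follows from Wick's rule. For a standard normal
vector $g$ and a symmetric matrix $P$,
\begin{equation}\label{wick}
\E\{(g^{\top}Pg-\tr P)^2(v\cdot g)^2\}=2\hs P^2|v|^2+8|Pv|^2 ,
\end{equation}
where $\hs\cdot$ is the Hilbert--Schmidt norm.

Take $K=1+h$ with $0\le h\le\delta$, and let $N_1=(1+\delta)^3(N+4)$. We
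construct admissible errors for which $Z$ is a fixed function of Gaussian data
with Fisher information at most $N_1/2$. If $N_1\ge n$, then $e=0$ will do.
Otherwise choose $\bar q_k\in[q_k,1]$ with $\sum\bar q_k^2=N_1$, and set
\begin{equation}
s_k(h)=\sqrt{\frac{1+h}{1+h\bar q_k}},\qquad y_k=\frac{(L^{-1}X)_k}{s_k(h)} .
\end{equation}
The $y_k$ are independent, with variances $1+h\bar q_k$, so their information
about $h$ is at most $N_1/2$. Let $\hat h$ be the unbiased estimate
$\sum\bar q_k(y_k^2-1)/N_1$, clipped to $[0,\delta]$, and define the record by
\begin{equation}\label{erase}
(L^{-1}Z)_k=s_k(\hat h)\,y_k .
\end{equation}
This is a function of $y$ which does not involve $h$.

To check admissibility, write $e=L\zeta$ with
$\zeta_k=[s_k(\hat h)-s_k(h)]y_k$. Since $\hat h$ does not depend on the signs
of the $y_k$, the matrix $\E\{\zeta\zeta^{\top}\}$ is diagonal. We have
$0\le s_k'\le(1-q_k)/2$, and clipping can only reduce $|\hat h-h|$. So
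Eq.~(\ref{wick}) yields
\[
\E\zeta_k^2\le\frac{(1-q_k)^2}{4}(1+\delta)^3
\Big(\frac2{N_1}+\frac8{N_1^2}\Big)\le\frac{(1-q_k)^2}{2N} .
\]
By Eq.~(\ref{kkt}), $\E\{ee^{\top}\}\preceq C_*$. Finally, on this range of $K$
any estimator is improved by clipping it to $[1,1+\delta]$. The cutoff is then
inactive and $|u-1|\ge|\hat K-K|/(1+\delta)$. The bound (\ref{vt}) with
$\mathcal I=N_1/2$ gives the first inequality in Eq.~(\ref{main}), and Theorem 1
is proved.

We now specialize to fBm observed at the times $t_i=i$, under the constraint
(\ref{profile}). Write
\begin{equation}
p=1+2H,\qquad c_H=\Gamma(1+2H)\sin\pi H,\qquad
a_H=\frac{c_H^{1/p}}{p\sin(\pi/p)} .
\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it Let $H$ be known and
$\sigma_i=\sigma i^\beta$, with fixed $\sigma>0$ and $-1/2<\beta<H$. Put
$J=\sum_{i\le n}\sigma_i^{-1/H}$. Then $R\simeq2/N$, where
\begin{equation}\label{power}
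N\sim\frac{2H}{p}\,\frac{a_H}{(4H)^{1/p}}\,J^{2H/p},
\end{equation}
which is of order $n^{2(H-\beta)/p}$. The weights
$\omega_i=\sigma_i^{-2-1/H}/(4HJ)$ give $R(\hat K_\Omega)\simeq2/N$.}\medskip

For Brownian motion with errors of constant size this reads
$R\simeq8\sqrt2\,\sigma/\sqrt n$. Note also that the exponent of the weight
tends to $-1-2H$, the value found in Ref.~\cite{boyer}, as $\beta\to H$.

For a fixed weight, traces such as $\tau$ are the subject of classical spectral
asymptotics \cite{kac,nazarov}. We need a bound that is uniform over all
weights. Let $\av F=(2\pi)^{-1}\int F(\xi)\,d\xi$, and let $\mathcal G$ be white
noise on $L^2(\mathbb R)$. Consider a process $\mathcal G(k_t)$ whose kernels
have Fourier transforms satisfying
\begin{equation}\label{kern}
\hat k_t-\hat k_s=(e^{i\xi t}-e^{i\xi s})\sqrt{f(\xi)} ,
\end{equation}
with $f\ge0$ even and $\av{f\min(1,\xi^2)}<\infty$. Define
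\begin{equation}
\Lambda(w)=\av{\varphi(wf)},\qquad w>0.
\end{equation}
For fBm with $K=1$ one has $k_0=0$, $f=f_H\equiv c_H|\xi|^{-p}$ and
$\Lambda(w)=a_Hw^{1/p}$. A function of $\xi$ will also denote the corresponding
Fourier multiplier.

\medskip\noindent{\bf Lemma.} {\it Let $\tau$ be computed from the covariance of
such a process and weights $\omega_i\ge0$ at finitely many times $t_i$ in an
interval of length $T$.

(a) For any $w,\varepsilon>0$ there is a constant $c$, independent of $T$, of
the times and of the weights, such that
\begin{equation}\label{weylup}
\tau\le[\Lambda(w)-w\Lambda'(w)+\varepsilon]\,T+
[\Lambda'(w)+\varepsilon]\sum\omega_i+c .
\end{equation}

(b) Suppose that the process is stationary, $\hat k_t=e^{i\xi t}\sqrt f$, with
$f$ bounded. If the interval is divided into cells $I_i\ni t_i$ and
$\omega_i=w|I_i|$, then
\begin{equation}\label{weyllow}
\tau\ge T\Lambda(w)-2w\|k_0\|\sum_i\int_{I_i}\|k_t-k_{t_i}\|\,dt .
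\end{equation}}

To prove this, note that $\tau=\tr\varphi(\mathcal M)$ with
$\mathcal M=\sum\omega_ik_{t_i}\otimes k_{t_i}$. For a unit vector $v$ and any
vector $a$ one has $\|a\|^2+m\|v-a\|^2\ge\varphi(m)$. Summing over the
eigenvectors of $\mathcal M$ shows that every Hilbert--Schmidt operator $Q$
satisfies
\begin{equation}\label{trial}
\tau\le\hs Q^2+\sum\omega_i\|(I-Q)k_{t_i}\|^2 .
\end{equation}
Take the interval to be $[0,T]$, let $q=\varphi(wf)$, and define $r_t$ by
$\hat r_t=e^{i\xi t}(1-q)\sqrt f$. Then $\av{q^2}=\Lambda-w\Lambda'$ and
$\|r_t\|^2=\Lambda'$. Let ${\bf 1}$ be the indicator of $[-D,T+D]$ and
$Q_0={\bf 1}q$. We have $\hs{Q_0}^2=(T+2D)\av{q^2}$ and
\begin{equation}\label{local}
(I-Q_0)(k_t-k_s)=r_t-r_s+(1-{\bf 1})\,q\,(k_t-k_s).
\end{equation}
Let $s$ run over the multiples of $\lambda$ in $[0,T]$, and let $\Pi$ be the
orthogonal projection on the span of all the $(I-Q_0)k_s$ and $r_s$. Set
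$Q=\Pi+(I-\Pi)Q_0$, so that
\[
\hs Q^2\le2(T/\lambda+1)+(T+2D)\av{q^2},\qquad I-Q=(I-\Pi)(I-Q_0).
\]
Given $t$, use Eq.~(\ref{local}) with the last grid point $s\le t$. It shows
that $\|(I-Q)k_t\|$ is at most $\sqrt{\Lambda'}$ plus the norm of the last term
of Eq.~(\ref{local}). That norm tends to zero as $D\to\infty$, uniformly in $t$
and $T$, because $\{q(k_t-k_0):0\le t\le\lambda\}$ is compact in $L^2$. Taking
first $\lambda$ and then $D$ large proves (a).

For (b), the operator $\mathcal M'=w\int_0^Tk_t\otimes k_t\,dt$ has the same
nonzero eigenvalues as the compression of the multiplier $wf$ to $L^2[0,T]$. Let
$v_j$ be an orthonormal eigenbasis of this compression. Jensen's inequality and
$\sum_j|\hat v_j(\xi)|^2=T$ give
\[
\tr\varphi(\mathcal M')=\sum_j\varphi\big(\av{wf|\hat v_j|^2}\big)\ge
\sum_j\av{\varphi(wf)|\hat v_j|^2}=T\Lambda(w).
\]
The last term of Eq.~(\ref{weyllow}) bounds the trace norm of
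$\mathcal M-\mathcal M'$, and hence the $\ell^1$ distance between their ordered
eigenvalues. Since $0\le\varphi'\le1$, (b) follows.

We can now prove Theorem 2. For fBm, apply (a) with $w=1$ after changing the
unit of time to $(T/\sum\omega_i)^{1/p}$. By self-similarity,
\[
\tau\le(a_H+2\varepsilon)\,T^{2H/p}\Big(\sum\omega_i\Big)^{1/p}+c .
\]
Split $\{1,\dots,n\}$ into $O(\ln n)$ blocks of consecutive times on which
$\sigma_i$ varies by a factor at most $1+\varepsilon$. As $\varphi$ is concave,
$\tau$ is at most the sum of its values on the blocks. H\"older's inequality
then gives, for all weights,
\[
\tau\le(a_H+O(\varepsilon))\,J^{2H/p}S^{1/p}+O(\ln n).
\]
The ratio $S^{1/p}/(1+2S)$ is largest at $S=1/(4H)$. This gives the upper bound
on $N$ in Eq.~(\ref{power}).

The weights in Theorem 2 have $S=1/(4H)$ and
$\sum\omega_i^{1/p}=J^{2H/p}(4H)^{-1/p}$. In view of Eq.~(\ref{upper}), it
remains to show that they satisfy
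\begin{equation}\label{need}
\tau\ge(a_H-o(1))\sum\omega_i^{1/p}.
\end{equation}
Use the time unit $b=n^{(1+2\beta)/p}$. Both $b$ and $T=n/b$ tend to infinity.
The times are now spaced by $1/b$, and the weights become
$b^{2H}\omega_i\sim w(i/n)/b$, where $w(x)$ is a fixed multiple of
$x^{-\beta p/H}$.

For a suitably normalized real smooth $\psi$ supported in $[0,1]$, we have
$f_H(\xi)=\int_0^\infty|\hat\psi(a\xi)|^2a^{p-1}da$. Stopping the integral at
$a=D$ defines a bounded integrable $f^D\le f_H$. The stationary process $Y$ with
this spectral density has independent values at distances greater than $D$. The
covariance of fBm dominates that of $Y_t-Y_0$, which dominates that of $Y$
conditioned on $Y_0$. The last differs from the covariance of $Y$ by rank one.
By monotonicity and interlacing of eigenvalues, $\tau\ge\tau_Y-1$.

Now lower the weights, replacing $w$ by smaller constants $w_j$ on finitely many
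disjoint closed intervals $E_j\subset(0,1]$ and by zero elsewhere. For large $T$
the corresponding pieces of $Y$ are independent, so $\tau_Y$ is additive. Part
(b) gives $\liminf\tau/T\ge\sum_j|E_j|\av{\varphi(w_jf^D)}$. Letting
$D\to\infty$ and refining the step function, we obtain
$\liminf\tau/T\ge a_H\int_0^1w^{1/p}dx$. This is Eq.~(\ref{need}), and Theorem 2
is proved.

At the borderline $\beta=H$ the errors are a fixed fraction of the typical
displacement. This is the natural setting for the estimator of
Ref.~\cite{boyer}, whose discrete form is
\begin{equation}\label{single}
\hat K_1=\frac{\sum_{i\le n}i^{-1-2H}Z_i^2}{\sum_{i\le n}i^{-1}} .
\end{equation}
The Lamperti transform $e^{-Hs}B_{e^s}$ \cite{lamperti} is stationary, with the
exponentially decaying correlation function
$\varrho(s)=\cosh Hs-\frac12|2\sinh(s/2)|^{2H}$. In the next theorem $f$ is the
Fourier transform of $\varrho$, and $\Lambda$ is computed from this $f$. Note
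that $\av f=1$. The substitution $x=e^{-s}$ in Eq.~(\ref{CH}) gives
$\av{f^2}=\int\varrho^2ds=C(H)/2$.

\medskip\noindent{\bf Theorem 3.} {\it Let $H$ be known and $\sigma_i=\eta i^H$.
If $\eta=\kappa/\sqrt{\ln n}$ with fixed $\kappa>0$, then
\begin{equation}\label{cross}
R\simeq\frac{\Psi^2(\kappa)}{\ln n},\qquad
R(\hat K_1)\simeq\frac{\big(2\kappa+\sqrt{C(H)}\big)^2}{\ln n},\qquad
\Psi^2(\kappa)=\min_{w>0}\frac{2+4\kappa^2w}{\Lambda(w)} .
\end{equation}
The difference $2\kappa+\sqrt{C(H)}-\Psi(\kappa)$ is positive for every $\kappa$
and is $O(1/\kappa)$ as $\kappa\to\infty$. If instead $\eta\to0$ and
$\eta^2\ln n\to\infty$, then both $R\simeq4\eta^2$ and
$R(\hat K_1)\simeq4\eta^2$.}\medskip

Thus $C(H)$, first computed for one particular estimator, is the constant in the
second term of the large-$\kappa$ expansion of the optimum over all estimators.

In logarithmic time the weights are $v_i=i^{2H}\omega_i$, and $S=\eta^2\sum v_i$.
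Since $\Lambda(0)=0$ and $\Lambda(w)=o(w)$ at infinity, the minimum in
Eq.~(\ref{cross}) is attained. At a minimizer $w$ we have
$\Lambda'=4\kappa^2/\Psi^2$ and $\Lambda-w\Lambda'=2/\Psi^2$. Part (a) of the
Lemma with $T=\ln n$ therefore gives $\limsup N/\ln n\le2/\Psi^2$. Part (b) with
$v_i=w\ln(1+1/i)$ gives the reverse bound: the cells shrink as $i$ grows, so the
correction in Eq.~(\ref{weyllow}) is $o(\ln n)$. Theorem 1 now yields the first
relation in Eq.~(\ref{cross}).

For $\hat K_1$, let $u_0$ be the value of $u$ at $e=0$, and let $\Delta_0$ be
its standard deviation. As in Ref.~\cite{boyer},
\[
\Delta_0^2=\frac{2\sum_{i,j}\varrho^2(\ln(i/j))/(ij)}{(\sum_i1/i)^2}
\sim\frac{C(H)}{\ln n}.
\]
We have $|u-1|\le|u_0-1|+2\sqrt{u_0W}+W$, where $W=\hat K_1(e)/K$ has mean at
most $\eta^2$. The proof of Eq.~(\ref{upper}), with $Y=|u_0-1|$ and $Y'=W$,
gives the same bound for $\hat K_1$ with $\Delta=\Delta_0+2\eta$.

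To see that this bound is attained at fixed $\kappa$, take $K=1$ and
$e_i=(1-\varepsilon)\eta X_i(u_0-1)/\Delta_0$. Write $u_0=g^{\top}Pg$. The sums
$\sum_j|\varrho(\ln(i/j))|/j$ are bounded, so
$\|P\|=O(1/\ln n)=o(\hs P)$. By Eq.~(\ref{wick}) these errors are admissible for
large $n$. They give
\[
u-1=\big[\Delta_0+2(1-\varepsilon)\eta\big]\frac{u_0-1}{\Delta_0}+O(1/\ln n)
\quad\mbox{in }L^2 .
\]
The fourth moment of $(u_0-1)/\Delta_0$ is at most $15$, so the cutoff is
negligible as $A\to\infty$. Letting $\varepsilon\to0$ proves the second relation
in Eq.~(\ref{cross}).

Jensen's inequality for the probability measure $f\,d\xi/2\pi$ gives
$w/\Lambda(w)<1+wC(H)/2$. It is strict because $f$ is continuous and tends to
zero at infinity. Hence
\[
\Psi^2<\min_w\Big(\frac2w+4\kappa^2\Big)\Big(1+\frac{wC(H)}2\Big)
=\Big(2\kappa+\sqrt{C(H)}\Big)^2 .
\]
The function $w/\Lambda(w)$ is increasing and equals $1+wC(H)/2+O(w^2)$ near
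zero. So the minimizer in Eq.~(\ref{cross}) is $O(1/\kappa)$ for large $\kappa$,
and the two sides of the last inequality differ by $O(1)$. Taking square roots
gives the stated difference.

Finally, $\tau\le\sum v_i=S/\eta^2$ implies $N\le1/(2\eta^2)$ for all $n$ and
$\eta$. Together with Eq.~(\ref{main}) and the upper bound for $\hat K_1$, this
proves the last statement of Theorem 3. It also shows that for fixed $\eta$ no
estimator converges uniformly over the admissible errors.

We turn last to the case where the Hurst index must also be read from the data.

\medskip\noindent{\bf Theorem 4.} {\it Let $\sigma_i=\sigma>0$ be fixed, and let
$(H,K)$ range over a compact set $\Theta\subset(0,1)\times(0,\infty)$ with
nonempty interior. Let $N$ denote the right side of Eq.~(\ref{power}) with
$J=n(K/\sigma^2)^{1/(2H)}$, and put
\begin{equation}\label{joint}
x_H=\Big(\frac{p\sin(\pi/p)}{2\pi}\Big)^2\,\frac2N,\qquad
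x_K=\Big(\frac{2\ln n}{p}\Big)^2x_H .
\end{equation}
Then the upper and lower limits as $n\to\infty$ of
\[
\inf_{\hat H}\sup_{\Theta,\,e}\E\min\Big\{\frac{(\hat H-H)^2}{x_H},A^2\Big\}
\qquad\mbox{and}\qquad
\inf_{\hat K}\sup_{\Theta,\,e}\E\min\Big\{\frac{(u-1)^2}{x_K},A^2\Big\}
\]
tend to $1$ as $A\to\infty$. Here $e$ ranges over the admissible errors, and
randomized estimators are allowed.}\medskip

Given a reference point $(H,K)$, measure time in units of
$b=[4Hn\sigma^2/(Kc_H)]^{1/p}$ and length in units of $\sqrt K\,b^H$. The record
then has duration $T=n/b$, the spectral density is $f=f_H$, and the error
constraint reads
\begin{equation}\label{budget}
\E e_t^2\le\frac{c_H}{4HT}.
\end{equation}
Let $q=1/(1+|\xi|^p)$ and $\ell=m-2\ln|\xi|$, with $m$ chosen so that
$\av{q\ell}=0$. Put $B=\av{q\ell^2}$. Since $q(1-q)=-\xi q'/p$, an integration
by parts gives
\begin{equation}\label{parts}
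\av{q(1-q)\ell^2}=B/p,\qquad\av{q^2\ell^2}=2HB/p .
\end{equation}
From $\int_0^\infty\xi^{s-1}q\,d\xi=\pi/[p\sin(\pi s/p)]$ and its second
logarithmic derivative at $s=1$, we get $N=2HT\av q/p$ and
$B/\av q=4\pi^2/[p\sin(\pi/p)]^2$. Hence $x_H=2/N_H$, where
$N_H=T\av{q^2\ell^2}$.

For the lower bound, take the reference point in the interior of $\Theta$ and
consider $X_t=\mathcal G(e^{h\ell/2}k_t)$ for
$|h|\le h_0=A\sqrt{x_H}/2=O(T^{-1/2})$. This is an fBm of index $H+h$. In the
original units its coefficient $K_h$ is given by
\begin{equation}\label{Kh}
K_h\,c_{H+h}\,b^{2h}=Kc_He^{hm}.
\end{equation}
Let $\bar\ell$ be $\ell$ clipped at $\pm c\ln T$, and put
$k_t^h=e^{h\bar\ell/2}k_t$. Only frequencies below a multiple of $T^{-c/2}$ or
above a multiple of $T^{c/2}$ are affected. For a large fixed $c$, both
$\|k_t^h-e^{h\ell/2}k_t\|$ and $\|(\bar\ell-\ell)k_t\|$ are therefore
$O(T^{-10})$. This estimate and those below are uniform in $0\le t\le T$ and
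$|h|\le h_0$.

We claim that there is an operator $Q$ of finite rank such that, with
$E=\bar\ell-Q$,
\begin{equation}\label{claim}
\hs Q^2\le(1+o(1))N_H,\quad\|Q\|=O(\ln T),\quad
\|Ek_t^h\|^2\le\frac{c_HB}{p}+o(1),\quad\|E\bar\ell k_t^h\|=o(\sqrt T).
\end{equation}
Repeat the construction of the Lemma with $\lambda=\ln^4T$, $D=\sqrt T$,
$Q_0={\bf 1}q\bar\ell$ and $\hat r_t=e^{i\xi t}(1-q)\ell\sqrt f$. By
Eq.~(\ref{parts}), $\|r_t\|^2=c_HB/p$. For $0\le t-s\le\lambda$,
\[
(\bar\ell-Q_0)(k_t-k_s)=r_t-r_s+(1-{\bf 1})\,[\ell(k_t-k_s)-r_t+r_s]+O(T^{-10}).
\]
The term containing $1-{\bf 1}$ tends to zero in norm. For $r_t$ and $r_s$ this
holds because they are translates of a fixed $L^2$ function. Next,
$\ell(k_t-k_s)$ is an integral over $[s,t]$ of translates of the distribution
with Fourier transform $i\xi\ell\sqrt f$. This transform is a combination of
${\rm sgn}(\xi)|\xi|^{1/2-H}$ and its derivative in $H$, so the distribution is
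a function of size $O(|x|^{H-3/2}\ln|x|)$ for $|x|\ge2$. Its contribution is
$O(\lambda D^{H-1}\ln D)=o(1)$.

Let $\Pi$ project on the span of $(\bar\ell-Q_0)k_s$,
$(\bar\ell-Q_0)\bar\ell k_s$ and $r_s$, with $s$ on the grid. Set
$Q=Q_0+\Pi(\bar\ell-Q_0)$, so that $E=(I-\Pi)(\bar\ell-Q_0)$. The second term of
$Q$ has squared Hilbert--Schmidt norm $O(\lambda^{-1}T\ln^2T)=o(T)$, which gives
the first two bounds in Eq.~(\ref{claim}). Subtracting the last grid point gives
$\|Ek_t\|\le\|r_t\|+o(1)$ and $\|E\bar\ell k_t\|=O(\lambda^H\ln^2T)$. Since
$\|k_t\|\le T^H$ and $H<1$, the other two bounds follow from
\[
k_t^h=k_t+\tfrac12h\bar\ell k_t+O(T^{H-1}\ln^2T),\qquad
\bar\ell k_t^h=\bar\ell k_t+O(T^{H-1/2}\ln^2T).
\]
A finite-rank approximation of $Q$ within $T^{-10}$ in Hilbert--Schmidt norm
preserves all four bounds, and the claim is proved.

Let $P=(Q+Q^{\top})/2$ and fix $\varepsilon>0$. Adjoin to the white noise
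finitely many independent coordinates, on which $Q$ acts as a scalar in $[0,1]$,
so as to make $\hs P^2=(1+\varepsilon)N_H$. Define
$y(v)=\mathcal G(e^{hQ/2}v)$. On the finite-dimensional space $\mathcal F$
spanned by the ranges of $Q$ and $Q^{\top}$, this is the vector
$y_{\mathcal F}=e^{hQ^{\top}/2}g$, with $g$ standard normal. On
$\mathcal F^\perp$ it is an independent white noise whose law does not depend on
$h$. The Fisher information of $y$ is therefore exactly $\hs P^2/2$.

Expanding the exponentials, and using $\|Q\|=O(\ln T)$ and $\hs Q^2=O(T)$, we
find
\[
\frac{y_{\mathcal F}^{\top}Py_{\mathcal F}-\tr P}{\hs P^2}
=h+\frac{g^{\top}Pg-\tr P}{\hs P^2}+O(T^{-1}\ln T)\quad\mbox{in }L^4 .
\]
Let $\hat h$ be the left side clipped to $[-h_0,h_0]$. In analogy with
Eq.~(\ref{erase}), define the record by
\begin{equation}
Z_t=y\big(a_t(\hat h)\big),\qquad a_t(s)=e^{-sQ/2}k_t^s .
\end{equation}
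This makes sense because $s\mapsto y(a_t(s))$ is an almost surely convergent
power series, and it is a function of $y$ alone. Moreover
$y(a_t(h))=X_t+O(T^{-10})$ in $L^2$, and $y(a_t'(h))=\mathcal G(Ek_t^h)/2$.

By Eq.~(\ref{claim}), $a_t''(s)=\frac14e^{-sQ/2}(E\bar\ell-QE)k_t^s$ has norm
$o(\sqrt T)$. The Taylor remainder is at most
$2h_0\int_{-h_0}^{h_0}|y(a_t''(s))|\,ds$, so that
\[
e_t=\tfrac12(\hat h-h)\,\mathcal G(Ek_t^h)+o(T^{-1/2})\quad\mbox{in }L^2 .
\]
As $\|P\|=o(\hs P)$, Eq.~(\ref{wick}) now gives
\[
\E e_t^2\le\frac{(1+o(1))\,c_HB}{2p\,\hs P^2}
=\frac{1+o(1)}{1+\varepsilon}\,\frac{c_H}{4HT} .
\]
Thus Eq.~(\ref{budget}) holds for large $n$. Clipping any estimator of $h$ to
$[-h_0,h_0]$ and applying Eq.~(\ref{vt}) gives the lower bound
$x_H/(1+\varepsilon+4\pi^2/A^2)$. By Eq.~(\ref{Kh}),
$d\ln K_h/dh\sim-2\ln n/p$, so inverting $h\mapsto K_h$ transfers this bound to
$K$. Along the family, $x_H$ and $x_K$ change only by factors $1+o(1)$. Both
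lower bounds in Theorem 4 follow.

For the upper bound it suffices, by compactness, to consider a convergent
sequence of true parameters with arbitrary admissible errors. Since the loss is
bounded, events of vanishing probability can be discarded. We write $O_P$ and
$o_P$ for orders in probability.

We first need a pilot estimate. Match the time averaged MSD at the lags
$j=\lfloor\sqrt n\rfloor$ and $2j$ to $Kj^{2H}$ and $K(2j)^{2H}$. Without
errors, these averages have relative variance
$O(n^{-1}\sum_{i\le n}\min\{1,(i/j)^{4H-4}\})$. The errors change their square
roots by $O_P(1)$. The pilot is thus accurate to $O_P(n^{-c})$ for some $c>0$.
In a variant of Le Cam's discretization \cite{vaart}, round it to a grid of mesh
$1/\ln^2n$ with an independent uniform shift. With probability tending to one,
the result $(\tilde H,\tilde K)$ equals the rounded true value. Conditioning on
the shift, we may treat it as deterministic. We use it as the reference point
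defining $b$, $T$, $q$ and $f$. Note that
$\alpha\equiv(K/\tilde K)\,b^{2(H-\tilde H)}\to1$.

Fix a smooth even function $0\le\chi\le1$, not identically zero, with compact
support away from $\xi=0$. Readjust $m$ so that $\psi=\chi^2q\ell$ satisfies
$\av\psi=0$. Choose a constant $m_0>\max|\ell|$ on the support of $\chi$, and
define real even Schwartz functions $\gamma_\pm$ by
\[
\hat\gamma_+=\chi\sqrt{q(m_0+\ell)/f},\qquad\hat\gamma_-=\chi\sqrt{q\,m_0/f}.
\]
Form $U_j^\pm=b^{-1}\sum_{i\le n}\gamma_\pm((j-i)/b)Z_i$ for the indices $j$ at
distance at least $b\sqrt T$ from both ends of the record. Let $F_\pm$ be the
average of $(U_j^\pm)^2$ over these indices, and put
$\mu_\pm(H')=\av{\hat\gamma_\pm^2\sum_{l\in\mathbb Z}f_{H'}(\xi+2\pi bl)}$. Our
estimators are defined by
\begin{equation}\label{two}
\frac{\mu_+(\hat H)}{\mu_-(\hat H)}=\frac{F_+}{F_-},\qquad
\hat K=\tilde K\,b^{2(\tilde H-\hat H)}\frac{F_-}{\mu_-(\hat H)} ,
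\end{equation}
where we take the root nearest to $\tilde H$, and return the pilot if there is
none. The terms $l\ne0$ tend to zero together with their derivatives in $H'$.
Hence $\mu_\pm(H)=\mu+o(1)$ with $\mu=m_0\av{\chi^2q}$, and the derivative of
$\ln(\mu_+/\mu_-)$ at $H$ is $\av{\psi\ell}/\mu+o(1)$, which is bounded away
from zero.

Suppose first that $e=0$. Extending the sums defining $U_j^\pm$ to a two-sided
fBm changes them, in $L^2$, by less than any power of $1/n$. It makes them
jointly stationary Gaussian sequences with variances $\alpha\mu_\pm(H)$ and
correlations decaying rapidly on the scale $b$. By Wick's rule and Parseval's
identity, $F_\pm=\alpha\mu_\pm(H)+O_P(T^{-1/2})$, and the centered difference
$\Xi$ of $F_+$ and $F_-$ has variance $(2\av{\psi^2}+o(1))/T$.

Now let $W=n^{-1}\sum e_i^2$, so that $\E W\le(1+o(1))c_H/(4HT)$. The filters
are uniformly bounded on square-summable sequences, so the errors change each
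$F_\pm$ by $O_P(T^{-1/2})$. They change $F_+-F_-$ by
$(2+o(1))n^{-1}\sum e_iG_i+O(W)$, where
\[
G_i=b^{-1}\sum_j\left[\gamma_+((j-i)/b)\,U_j^+-\gamma_-((j-i)/b)\,U_j^-\right]_{e=0}.
\]
The $G_i$ have bounded variances. Outside a vanishing fraction of indices near
the ends, they agree up to a negligible term with a stationary sequence of
spectral density $(1+o(1))\psi^2/f$, again with rapidly decaying correlations.
Therefore $n^{-1}\sum G_i^2=\av{\psi^2/f}+o_P(1)$. Linearizing Eq.~(\ref{two})
and applying the Cauchy--Schwarz inequality, we obtain
\[
|\hat H-H|\le\frac{|\Xi|+2\sqrt{W\av{\psi^2/f}}}{\av{\psi\ell}}+o_P(T^{-1/2}),
\qquad u-1=-2(\hat H-H)\ln b+O_P(T^{-1/2}).
\]
The $L^2$ norm of the fraction is at most $1+o(1)$ times
\[
\frac{\sqrt{2\av{\psi^2}}+\sqrt{c_H\av{\psi^2/f}/H}}{\av{\psi\ell}\sqrt T} .
\]
As $\chi$ increases to $1$, Eq.~(\ref{parts}) shows that $\av{\psi^2}$,
$c_H\av{\psi^2/f}$ and $\av{\psi\ell}$ tend to $2HB/p$, $B/p$ and $B$, uniformly
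on $\Theta$. The last expression then becomes $\sqrt{p/(HBT)}=\sqrt{x_H}$. Since
$\ln b\sim\ln n/p$, both upper bounds follow, and Theorem 4 is proved.

To conclude, when the covariance of a Gaussian motion is known up to the factor
$K$ and only the second moments of the errors are bounded, the best worst-case
precision for $K$ is governed by the single number $N$ of Eq.~(\ref{N}). For fBm
of known $H$, errors of fixed size, however small, replace the mean square error
of order $1/n$ by one of order $n^{-2H/(2H+1)}$. Not knowing $H$ costs a further
factor $[\sin(\pi/p)\ln n/\pi]^2$. For relative errors with
$(\ln n)^{-1/2}\ll\eta\ll1$, no estimator improves at leading order on the
single-time one, which confirms in a worst-case sense the robustness suggested
in Ref.~\cite{boyer}. These results have two limitations. The optimal estimators
in Eqs.~(\ref{estim}) and (\ref{two}) require a known bound on the errors. Also,
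our least favourable errors depend on $K$ and on the entire trajectory. If the
errors are known to be independent of the motion, or to depend only on its past,
the upper bounds remain valid but need not be sharp.

\end{document}
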